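\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}
\usepackage[numbers,sort&compress,super]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\title{An elementary proof of the noise threshold\\ for learning with quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Chen \emph{et al.} recently showed that probes maximally entangled with a noisy quantum memory give no exponential advantage in identifying a hidden Pauli operator once the eigenvalues of the memory noise obey $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le1$. Their proof uses the monotonicity of a quantum $\chi^2$ divergence, likelihood ratios on a protocol tree and a reduction to hypothesis testing. Here we derive the theorem from the inequality of arithmetic and geometric means, a union bound and Pythagoras' theorem. We compare the unknown channel, before anything is measured, with a dummy device whose output does not depend on the hidden operator. The resulting bound is better by a factor of two, and it holds even if the learner stores all outputs perfectly and measures them together. The same comparison covers mixed probes and recovers the R\'enyi-2 bound for arbitrary probes.
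\end{abstract}

\section*{Introduction}

Learning the eigenvalues of an $n$-qubit Pauli channel takes exponentially many experiments without a quantum memory, and only $O(n)$ with a perfect one\cite{czsj,cozhj}. How much of this separation survives noise has been studied both theoretically\cite{cgk} and on hardware\cite{seif}. Chen \emph{et al.}\cite{source} found a converse for memories under Pauli noise: if $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le1$, protocols with entangled probes need $\Omega(2^n)$ channel uses, as if they had no memory. A revised version of their paper\cite{revised} keeps the proof and shows that this boundary is exact for such probes.

That proof has five steps. It bounds the $\chi^2$ divergence of each measurement by the monotonicity theorem for quantum $\chi^2$ divergences\cite{petz,temme}. It sums the result over the hidden operator with a swap identity, which produces a sandwiched R\'enyi entropy. It evaluates this entropy by a Pauli expansion of the memory. It bounds a total variation distance through likelihood ratios on the tree of adaptive outcomes. Finally, it appends a parity test to turn identification into detection. The closest related result, by Kang, Jeon and Oh\cite{kjo}, also passes through a hypothesis test and is stated in terms of the conditional min-entropy. For noisy Bell pairs it gives $\Omega(2^n)$ only when the noise breaks entanglement, so it does not reach the threshold.

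Here we give a proof in two short steps that quotes no theorem about divergences or entropies. The first is an operator inequality between the outputs of the channel and those of a dummy device. It holds before the learner acts on the outputs, so measurements need no analysis, and it bounds the probability of identification directly. The second is the purity of the noisy probe, which is read off from its spectrum.

Two of the ideas are borrowed. Averaging over a hidden sign to cancel first-order terms is standard in quantum learning bounds\cite{huang,cozhj}, and Chen \emph{et al.} use it too. There it is applied to the likelihood ratios of measurement outcomes, which need only be bounded from below\cite{cchl}; we apply it to the unmeasured states. Comparing an experiment with an idealized one until a flag is raised is the ``identical until bad'' method of cryptography\cite{br}.

\section*{Results}

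\subsection*{The task and the memory}

Let $d=2^n$ and $N=d^2-1$. One of the $N$ non-identity Pauli strings $P$ and a sign $s=\pm1$ are drawn uniformly, once and for all. The learner may use the channel
\begin{equation}\label{eq:channel}
\Lambda_{P,s}(X)=\frac{\tr(X)\,I+s\tr(PX)\,P}{d}
\end{equation}
$M$ times and must then return a guess $\hat P$. For each use it prepares a fresh \emph{probe}, a state $\psi$ of the system $S$ and an $m$-qubit memory $A$, chosen according to its classical record so far. It receives the output $(\Lambda_{P,s}\otimes\mathcal N^{\otimes m})(\psi)$. The noise $\mathcal N$ applies the Pauli matrix $\sigma_a$, $a\in\{I,X,Y,Z\}$, with probability $p_a$. Its eigenvalues $(1,\lambda_X,\lambda_Y,\lambda_Z)$ are obtained from $(p_a)$ by a $4\times4$ Hadamard matrix, so that
\begin{equation}
\kappa:=\frac{1+\lambda_X^2+\lambda_Y^2+\lambda_Z^2}{2}=2\sum_ap_a^2 .
\end{equation}
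As in the original work\cite{source}, an \emph{entangled probe} is a pure state whose memory marginal is $I/2^m$.

Chen \emph{et al.} require each output to be measured before the next use. Unless stated otherwise we allow more: the learner may move the outputs to a noiseless quantum workspace and apply any operations and measurements to that workspace at any time. The workspace affects later probes only through classical outcomes.

\subsection*{The threshold for entangled probes}

\begin{theorem}
Every adaptive protocol that makes $M$ uses of the channel with entangled probes satisfies
\begin{equation}\label{eq:main}
\Pr[\hat P=P]\le\frac{1+M(d\,\kappa^m-1)}{d^2-1}.
\end{equation}
If $m$ varies between probes, $\kappa^m$ stands for its largest value. In particular, if $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le1$, then $\Pr[\hat P=P]\le(M+1)/(2^n+1)$, and success with probability $0.9$ requires $M\ge0.9\,(2^n+1)-1$.
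\end{theorem}

The original bound is $M\ge0.45\,(2^n+1)-2$. The success probability for a fixed sign is at most twice its average over both signs, so the theorem gives $M\ge0.45\,(2^n+1)-1$ even when $s=+1$ is known.

\subsection*{A dummy device in place of the channel}

The theorem follows from a lemma that mentions neither the memory nor the noise. Call the learner's choice in one use a \emph{query}.

\begin{lemma}
Suppose that each query returns a state of the form
\[
\omega^{1/2}\,(I+sY_P)\,\omega^{1/2},\qquad -I\le Y_P\le I,\qquad \sum_{P\ne I}\tr(\omega Y_P^2)\le B,
\]
where the state $\omega$ depends only on the query, and $Y_P$ only on the query and $P$. Then after $M$ adaptive queries $\Pr[\hat P=P]\le(1+MB)/N$.
\end{lemma}

The dummy device returns $\omega$ and, out of the learner's sight, raises a flag with probability $\tr(\omega Y_P^2)$. Anything that happens with the dummy while no flag is raised is at least as likely with the real channel, and with the dummy the learner can only guess. For an entangled probe $\omega$ is maximally mixed, and $B+1$ can be taken to be the dimension of $SA$ times the purity of the noisy probe, which is $d\kappa^m$. The first two subsections of Methods give the complete proof.

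\subsection*{Other probes}

Three further statements follow from the lemma (Methods). The theorem does not depend on them. Write $\rho=(\mathrm{id}\otimes\mathcal N^{\otimes m})(\psi)$ for the noisy probe.

\emph{Mixed probes.} If the probes are mixed states with memory marginal $I/2^m$, equation~\eqref{eq:main} holds with $\max\{1,\kappa\}^m$ in place of $\kappa^m$. The threshold is therefore unchanged if an arbitrary channel acts on the system half of a maximally entangled state, even for $m>n$.

\emph{Arbitrary probes.} If each output is measured at once, then for any probes
\begin{equation}\label{eq:general}
\Pr[\hat P=P]\le\frac{1+M(dK_{\max}-1)}{d^2-1},\qquad K=\tr\Bigl[\bigl(\rho\,(I\otimes\rho_A^{-1/2})\bigr)^2\Bigr]=2^{-\widetilde H_2^\downarrow(S|A)_\rho},
\end{equation}
with $K_{\max}$ the supremum of $K$ over the probes used. This implies the general bound $2(M+2)(dK_{\max}-1)/(d^2-1)$ of Chen \emph{et al.}, in which $K_{\max}\ge1$ because the probes of the appended parity test have $K=1$. (These probes must be counted there. Otherwise that bound would vanish for fully depolarized Bell pairs, although guessing succeeds with probability $1/N$.)

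\emph{Reduction criterion.} Kang, Jeon and Oh\cite{kjo} consider probes with $\rho\le I\otimes\rho_A$, and the task of estimating all Pauli eigenvalues to accuracy $\epsilon\le1/3$ with probability $2/3$. They prove that $\Theta(2^n/\epsilon^2)$ uses are needed if outputs are measured at once, and $\Omega(2^{n/2}/\epsilon)$ if outputs can be stored, and they ask whether the gap is real. For this restriction on the probes it is not: $M\ge(2^n+1)/(27\epsilon^2)$ in both cases.

\section*{Discussion}

For entangled probes the memory noise enters through a single fact: different Pauli errors take the probe to orthogonal states, so its purity is the collision probability of the error. The threshold is the point at which this purity falls to that of the memory alone. Since the measurements play no part in the argument, nothing is gained by postponing them, which answers part of the question of Chen \emph{et al.} about quantum data kept across uses. Protocols that feed stored quantum data back into the channel are not covered.

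Equation~\eqref{eq:general} does not place the threshold at $\kappa=1$ for all probes, and we do not claim that it lies there. Chen \emph{et al.} originally conjectured that $K\le\max\{1,\kappa\}^m$ always holds\cite{source}. Their revised version reports a three-qubit counterexample due to T.~Newton and leaves the threshold for general probes open\cite{revised}.

\section*{Methods}

\subsection*{Comparison with the dummy device}

We first prove the lemma. For $y_1,\dots,y_M\in[-1,1]$, the inequality of arithmetic and geometric means gives
\[
\frac12\sum_{s=\pm1}\prod_t(1+sy_t)\ \ge\ \prod_t(1-y_t^2)^{1/2}\ \ge\ \prod_t(1-y_t^2).
\]
Hermitian operators on different tensor factors have a common eigenbasis, so for $-I\le Y_t\le I$
\begin{equation}\label{eq:amgm}
\frac12\sum_{s=\pm1}\ \bigotimes_t(I+sY_t)\ \ge\ \bigotimes_t(I-Y_t^2).
\end{equation}

The dummy device is given $P$. On each query it prepares an output together with a classical flag, according to the decomposition into positive operators
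\[
\omega=\underbrace{\omega^{1/2}(I-Y_P^2)\,\omega^{1/2}}_{\text{no flag}}\ +\ \underbrace{\omega^{1/2}\,Y_P^2\,\omega^{1/2}}_{\text{flag}},
\]
and hands only the output to the learner.

Fix a complete classical record $x$ of the learner, consisting of its random choices, queries, measurement outcomes and guess. Along $x$ the learner applies a fixed sequence of completely positive maps. Hence $x$ has probability $\tr[E_x(\eta_1\otimes\dots\otimes\eta_M)]$, where $\eta_t$ is the output for the $t$-th query listed in $x$ and $E_x\ge0$ depends only on the protocol. Take for $Y_t$ and $\omega_t$ the operators $Y_P$ and $\omega$ of that query. Multiplying equation~\eqref{eq:amgm} on the left and right by $\bigotimes_t\omega_t^{1/2}$ and taking the trace against $E_x$ gives
\begin{equation}\label{eq:dom}
\Pr\nolimits_{\rm real}[\,x\mid P\,]\ \ge\ \Pr\nolimits_{\rm dummy}[\,x\text{ and no flag}\mid P\,].
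\end{equation}

With the dummy the learner receives $\omega$ whatever $P$ is, so its record is independent of $P$. Its guess is therefore right with probability at most $1/N$. Each query is also independent of $P$, and so raises a flag with probability $\mathbb E\bigl[N^{-1}\sum_{P\ne I}\tr(\omega Y_P^2)\bigr]\le B/N$. Sum (or integrate) equation~\eqref{eq:dom} over the records with $\hat P\ne P$, average over $P$ and apply the union bound:
\[
\Pr\nolimits_{\rm real}[\hat P\ne P]\ \ge\ \Pr\nolimits_{\rm dummy}[\hat P\ne P\text{ and no flag}]\ \ge\ 1-\frac1N-\frac{MB}N .
\]
This proves the lemma.\qed

\subsection*{Entangled probes}

Split the noisy probe along the $d^2$ Pauli strings $Q$ of the system:
\begin{equation}\label{eq:split}
\rho=\sum_QD_Q,\qquad D_Q=\frac Qd\otimes\tr_S[(Q\otimes I)\rho],\qquad \omega:=D_I=\frac Id\otimes\rho_A .
\end{equation}
The channel~\eqref{eq:channel} fixes $I$, multiplies $P$ by $s$ and annihilates all other strings, so the output is $\omega+sD_P$.

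Pauli noise preserves a maximally mixed marginal, so $\omega=I/h$ with $h=d\,2^m$. The output is then $(I+sY_P)/h$ with $Y_P=hD_P$. It is a state for both signs, so $-I\le Y_P\le I$. The $D_Q$ are orthogonal in the Hilbert--Schmidt inner product, and Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\sum_{P\ne I}\tr(\omega Y_P^2)=h\sum_{P\ne I}\tr D_P^2=h\tr\rho^2-1 .
\end{equation}
As $\tau$ runs over the Pauli strings of the memory, the vectors $(I\otimes\tau)|\psi\rangle$ are orthonormal, because $\langle\psi|I\otimes\tau\tau'|\psi\rangle=2^{-m}\tr(\tau\tau')$. The state $\rho$ is their mixture with weights $p_{\tau_1}\cdots p_{\tau_m}$, so
\[
h\tr\rho^2=d\,2^m\Bigl(\sum_ap_a^2\Bigr)^m=d\,\kappa^m .
\]
The lemma with $B=d\kappa^m-1$ is equation~\eqref{eq:main}. For $\kappa\le1$ its right-hand side is at most $[1+M(d-1)]/(d^2-1)\le(M+1)/(d+1)$. This proves the theorem.\qed

\subsection*{Mixed probes}

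The argument up to equation~\eqref{eq:pyth} used only $\psi_A=I/2^m$, so it remains to bound the purity. We use its two-copy form, as in Zanardi and Lidar\cite{zl}. The swap of two qubits is $\frac12\sum_a\sigma_a\otimes\sigma_a$ and $\mathcal N$ is self-adjoint. Hence, with $\lambda_I=1$,
\[
\tr\rho^2=\tr\bigl[(\psi\otimes\psi)(\mathrm{SWAP}_S\otimes T^{\otimes m})\bigr],\qquad T=\frac12\sum_a\lambda_a^2\,\sigma_a\otimes\sigma_a .
\]
In the Bell basis $T$ has the eigenvalue $1-\kappa$ and the three non-negative eigenvalues $\kappa-\lambda_\ell^2$, $\ell=X,Y,Z$, which sum to $1+\kappa$. Thus $\tr|T|=2\max\{1,\kappa\}$. Since $\mathrm{SWAP}_S\otimes T^{\otimes m}\le I\otimes|T|^{\otimes m}$,
\[
h\tr\rho^2\le h\,4^{-m}(\tr|T|)^m=d\max\{1,\kappa\}^m .
\]

\subsection*{Arbitrary probes}

Equation~\eqref{eq:split} and the output $\omega+sD_P$ are valid for every probe. We work on the support of $\omega$, which contains those of $\rho$ and of all $D_Q$. Count the measurement $\{F_z\}$ as part of the query, so that the query returns the classical outcome $z$. Its probability is $q_z(1+sy_{P,z})$, where $q_z=\tr(F_z\omega)$ and $y_{P,z}=\tr(F_zD_P)/q_z\in[-1,1]$; outcomes with $q_z=0$ never occur. The lemma applies to these diagonal operators, and we must bound $\sum_{P\ne I}\sum_zq_zy_{P,z}^2$.

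For fixed $P$ we follow Braunstein and Caves\cite{bc}. In an eigenbasis of $\omega$, with eigenvalues $w_i$, define the Hermitian matrix $L_{ij}=2(D_P)_{ij}/(w_i+w_j)$. Then $D_P=(\omega L+L\omega)/2$, and the Cauchy--Schwarz inequality gives $(\tr F_zD_P)^2\le|\tr(F_z\omega L)|^2\le q_z\tr(F_zL\omega L)$. Therefore
\[
\sum_zq_zy_{P,z}^2\le\tr(L\omega L)=\sum_{i,j}\frac{2|(D_P)_{ij}|^2}{w_i+w_j}\le\sum_{i,j}\frac{|(D_P)_{ij}|^2}{\sqrt{w_iw_j}}=\bigl\|\omega^{-1/4}D_P\,\omega^{-1/4}\bigr\|_2^2 .
\]
The operators $\omega^{-1/4}D_Q\,\omega^{-1/4}$ still have the form $Q\otimes(\cdot)$ and are orthogonal. Their squared norms thus sum to $\|\omega^{-1/4}\rho\,\omega^{-1/4}\|_2^2=dK$, and $Q=I$ contributes $\tr\omega=1$. The lemma with $B=dK_{\max}-1$ gives equation~\eqref{eq:general}.

\subsection*{Probes obeying the reduction criterion}

Replace $s$ by $3\epsilon s$ in equation~\eqref{eq:channel}. Estimates of all eigenvalues to accuracy $\epsilon$ then identify $P$. The output has the form required by the lemma, with $\omega$ from equation~\eqref{eq:split} and $Y_P=3\epsilon\,\omega^{-1/2}D_P\,\omega^{-1/2}$. The criterion reads $\rho\le d\,\omega$, which is equivalent to $\rho^{1/2}\omega^{-1}\rho^{1/2}\le d\,I$. The operators $\omega^{-1/2}D_Q$ are orthogonal, so
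\[
\sum_{P\ne I}\tr(\omega Y_P^2)=9\epsilon^2\bigl[\tr(\rho\,\omega^{-1}\rho)-1\bigr]\le9\epsilon^2(d-1).
\]
As $N\ge3$, the lemma gives $2/3\le1/3+9\epsilon^2M/(d+1)$, that is, $M\ge(d+1)/(27\epsilon^2)$.

\begin{thebibliography}{99}
\bibitem{czsj} Chen, S., Zhou, S., Seif, A. \& Jiang, L. Quantum advantages for Pauli channel estimation. \emph{Phys. Rev. A} \textbf{105}, 032435 (2022).
\bibitem{cozhj} Chen, S., Oh, C., Zhou, S., Huang, H.-Y. \& Jiang, L. Tight bounds on Pauli channel learning without entanglement. \emph{Phys. Rev. Lett.} \textbf{132}, 180805 (2024).
\bibitem{cgk} Cotler, J., Gong, W. \& Kannan, I. Noisy quantum learning theory. arXiv:2512.10929 (2025).
\bibitem{seif} Seif, A. \emph{et al.} Entanglement-enhanced learning of quantum processes at scale. arXiv:2408.03376 (2024).
\bibitem{source} Chen, M., Xiao, W. \emph{et al.} Noise threshold for learning with quantum memory. arXiv:2611.34474 (2026).
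\bibitem{revised} Chen, M., Xiao, W. \emph{et al.} Quantum learning survives any memory loss short of total. Revised version of arXiv:2611.34474.
\bibitem{petz} Petz, D. Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.} \textbf{244}, 81--96 (1996).
\bibitem{temme} Temme, K., Kastoryano, M. J., Ruskai, M. B., Wolf, M. M. \& Verstraete, F. The $\chi^2$-divergence and mixing times of quantum Markov processes. \emph{J. Math. Phys.} \textbf{51}, 122201 (2010).
\bibitem{kjo} Kang, H., Jeon, S. \& Oh, C. Bound entanglement is insufficient for an exponential quantum learning advantage. arXiv:2607.19017 (2026).
\bibitem{huang} Huang, H.-Y. \emph{et al.} Quantum advantage in learning from experiments. \emph{Science} \textbf{376}, 1182--1186 (2022).
\bibitem{cchl} Chen, S., Cotler, J., Huang, H.-Y. \& Li, J. Exponential separations between learning with and without quantum memory. In \emph{Proc. 62nd IEEE Symposium on Foundations of Computer Science}, 574--585 (2022).
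\bibitem{br} Bellare, M. \& Rogaway, P. The security of triple encryption and a framework for code-based game-playing proofs. In \emph{Advances in Cryptology, EUROCRYPT 2006}, 409--426 (2006).
\bibitem{zl} Zanardi, P. \& Lidar, D. A. Purity and state fidelity of quantum channels via Hamiltonians. arXiv:quant-ph/0403074 (2004).
\bibitem{bc} Braunstein, S. L. \& Caves, C. M. Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.} \textbf{72}, 3439--3443 (1994).
\end{thebibliography}

\end{document}
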